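\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{observation}{Observation}

\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\dotpr}[2]{\langle #1 , #2 \rangle}
\newcommand{\dist}[1]{\lVert #1 \rVert}
\newcommand{\prob}[1]{\mathbb{P}\left[ #1 \right]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Rd}{\mathbb{R}^d}

\title{On bounded locality sensitive hashing with wide buckets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study hash functions obtained by rounding the scalar product with a bounded random vector. Wygocki~\cite{wygocki} used them for the $c$-approximate nearest neighbor without false negatives in $l_p^d$, for every $p\in[1,\infty]$. His proof treats two hash families, each with its own anti-concentration bound, one for the cube and one for the sphere. We give a short, self-contained proof of his theorem which needs neither bound. We project on random signs and round to wide, randomly shifted buckets, so that only the first two absolute moments of the projection matter. One argument covers both cases of the theorem, and it lowers the exponent $\ln 3/\ln C$ to $10/(6C-5)$, where $C>1$ is the ratio of $c$ to its threshold.
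\end{abstract}

\section{Introduction}

Locality sensitive hashing (LSH) answers a nearest neighbor query by inspecting only the input points whose hashes match the hash of the query. A close point which is missed is a \textit{false negative}, and a distant point which is inspected is a \textit{false positive}. False negatives can be ruled out in the following way. Map the space to a line without increasing any distance, cut the line into buckets, and store each input point in every bucket that a close query could fall into.

The cost of this method depends on two numbers: the number $A$ of buckets per point, and the probability $B$ of a false positive. With $k$ independent functions they become $A^k$ and $B^k$. Thus, to reduce $n$ distant points to $\Oc(1)$ false positives, we pay about $n^{\ln A/\ln(1/B)}$ copies of each point.

In \cite{pacuk,wygocki} the buckets have unit width and $A=3$. The exponent is then small only if $B$ is close to $0$. This asks for an anti-concentration bound: a long vector must very rarely have a short projection. In this paper we make $A$ close to $1$ instead. If the buckets are wide and randomly shifted, a point is seldom near a boundary, so it seldom needs a second bucket. It then suffices that $B$ stays bounded away from $1$, which is much easier to prove.

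\section{Related Work}

\subsection{The anti-concentration measures}

Wygocki~\cite{wygocki} bounds $\prob{|\dotpr{w}{x}|<\alpha}$ for two distributions of $w$. For the cube, he applies the theorem of Bobkov and Chistyakov~\cite{bobkov} on sums of log-concave variables. For the sphere, he writes the area of a cap as an incomplete beta function, examines its convexity, and applies an inequality for the beta function.

We need only the Khintchine inequality $\E|\dotpr{v}{x}|\ge\dist{x}_2/\sqrt e$ for random signs $v$. We include its three-line proof, which is a classical Riesz product argument of the kind used by Salem and Zygmund~\cite{salem} for lacunary series. The sharp constant, found by Szarek~\cite{szarek} (see also \cite{tang}), is not required.

\subsection{The nearest neighbors}

Pagh~\cite{pagh} constructed LSH without false negatives for the Hamming space. Pacuk et al.~\cite{pacuk} treated $l_p$ by projecting on random signs, and analyzed the projection with the Khintchine and Paley--Zygmund inequalities. Their exponents do not tend to $0$ as $c$ grows. Wygocki removed this defect by putting his two hash families into their data structures.

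\begin{theorem}[Theorem 3 in \cite{wygocki}]\label{prev}
Let $p\in[1,\infty]$, let $\tau_p$ be either of
\[
\hat\tau_p=4\sqrt3\,d^{\max\{1-1/p,\,1/2\}},\qquad
\tilde\tau_p=2d^{1/2+|1/2-1/p|},
\]
and let $c>\tau_p$. The $c$-approximate nearest neighbor without false negatives in $l_p^d$ can be solved with
\begin{itemize}
\item preprocessing time $\Oc(n^{1+\frac{\ln3}{\ln(c/\tau_p)}})$ and expected query time $\Oc(\log n)$,
\item preprocessing time $\Oc(n\log n)$ and expected query time $\Oc(n^{\frac{\ln3}{\ln(3c/\tau_p)}})$.
\end{itemize}
Here $c/\tau_p$ is fixed, and factors polynomial in $d$ are suppressed.
\end{theorem}

Later papers allow much smaller $c$. They do so by dimension reduction in $l_2$~\cite{sankowski,wygocki2}, or by Las Vegas versions of optimal LSH for the Hamming space~\cite{ahle} and for $p\in[1,2]$~\cite{wei}. These constructions use heavier tools, and we do not aim to compete with their bounds.

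The parts of our construction are known. The projection, and the choice between copying the input points and copying the query, come from \cite{pacuk}. Randomly shifted buckets of adjustable width are used by Datar et al.~\cite{datar}. Copying only the points near a cut appears in Indyk's structure for $l_\infty$~\cite{indyk} and in spill trees~\cite{liu,dasgupta}. What we add is that these parts, combined, give Theorem~\ref{prev} without its anti-concentration bounds.

\section{Our contribution}

We replace both hash families of \cite{wygocki} by a single one, with the threshold
\[
\tau_p^*=2d^{\max\{1-1/p,\,1/2\}}\le\min\{\hat\tau_p,\tilde\tau_p\}.
\]

\begin{theorem}\label{main}
Let $p\in[1,\infty]$, $C>1$, $c\ge C\tau_p^*$ and $\gamma=10/(6C-5)$. The $c$-approximate nearest neighbor without false negatives in $l_p^d$ can be solved with the following expected times, where the hidden constants are absolute:
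\begin{itemize}
\item `fast query': preprocessing $\Oc(n(d+n^{\gamma})\log n)$ and query $\Oc(d\log n)$,
\item `fast preprocessing': preprocessing $\Oc(dn\log n)$ and query $\Oc(dn^{\frac{\gamma}{1+\gamma}}\log n)$.
\end{itemize}
\end{theorem}

This implies both cases of Theorem~\ref{prev}. Take $C=c/\tau_p$ and $\gamma_0=\ln3/\ln C$, so that the exponents in Theorem~\ref{prev} are $1+\gamma_0$ and $\gamma_0/(1+\gamma_0)$. Since $\ln t\le t/e$,
\[
\frac1{\gamma_0}=\frac{\ln(\sqrt3\,C)}{\ln 3}-\frac12
\le\frac{\sqrt3}{e\ln3}\,C-\frac12<\frac35\,C-\frac12=\frac1\gamma .
\]
Hence $\gamma<\gamma_0$, and the gap absorbs the extra factors $\log n$. Theorem~\ref{main} is proved in Section~\ref{algo}. Two remarks there give worst-case preprocessing and compare the factors depending on $d$.

\section{Definitions}

The input is a set of $n\ge2$ points in $\Rd$, and the search radius is scaled to $1$. In the \textit{$c$-approximate nearest neighbor without false negatives}, a query $y$ is answered either by an input point $x$ with $\dist{x-y}_p\le c$, or by `none'. The answer `none' is allowed only if no input point lies within distance $1$ of $y$. This must hold for every outcome of the random choices. Expected times are taken over these choices, for a fixed input and query.

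Arithmetic and rounding take unit time, and a distance is evaluated in time $\Oc(d)$. A hash table operation on a key from $\mathbb{Z}^k$ is charged $\Oc(k)$. We use the standard comparisons of norms, $\dist{z}_1\le d^{1-1/p}\dist{z}_p$ and $\dist{z}_2\ge d^{\min\{0,\,1/2-1/p\}}\dist{z}_p$, in the form
\begin{equation}\label{norms}
d^{1/p-1}\dist{z}_1\le\dist{z}_p,\qquad
d^{1/p-1}\dist{z}_2\ge 2\dist{z}_p/\tau_p^* .
\end{equation}

\section{The algorithm}\label{algo}

Let $p$, $C$, $c$ and $\gamma$ be as in Theorem~\ref{main}, and set the bucket width to $s=100C$. Draw $v\in\{-1,1\}^d$ and $u\in[0,1)$ uniformly and independently. Define the projection and the rounding by
\[
f(x)=d^{1/p-1}\dotpr{v}{x},\qquad b(t)=\floor{t/s+u}.
\]
A point $x$ gets a hash $h(x)$ and a set $H(x)$ of one or two hashes:
\[
h(x)=b(f(x)),\qquad H(x)=\{\,b(f(x)-1),\ b(f(x)+1)\,\}.
\]
An interval of length $\ell$, shifted by $u$, contains an integer with probability $\min\{1,\ell\}$. So for fixed reals $t,t'$,
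\begin{equation}\label{cut}
\prob{b(t)\ne b(t')}=\min\{s,|t-t'|\}/s .
\end{equation}
In particular, $\E|H(x)|=1+2/s$.

\begin{observation}[The Khintchine inequality]\label{khin}
If $\dist{a}_2=1$, then $\E\dotpr{v}{a}^2=1$ and $\E|\dotpr{v}{a}|\ge1/\sqrt e$.
\end{observation}
\begin{proof}
The first claim follows by expanding the square. For the second, let $R=\prod_j(1+\mathrm{i}a_jv_j)$, where $\mathrm{i}^2=-1$. Then $|R|^2=\prod_j(1+a_j^2)\le e$, and independence gives $\E[v_jR]=\mathrm{i}a_j$. Therefore
$1=\big|\E[\dotpr{v}{a}R]\big|\le\sqrt e\;\E|\dotpr{v}{a}|$. \qed
\end{proof}

\begin{observation}[No false negatives]\label{close}
If $\dist{x-y}_p\le1$, then $h(y)\in H(x)$ for all $v$ and $u$.
\end{observation}
\begin{proof}
By \eqref{norms}, $|f(y)-f(x)|\le1$. As $b$ is nondecreasing, $h(y)$ lies between $b(f(x)-1)$ and $b(f(x)+1)$. These integers are equal or consecutive, because $s\ge2$. \qed
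\end{proof}

\begin{lemma}[Probability of false positives]\label{far}
If $\dist{x-y}_p>c$, then
\[
\prob{h(y)\in H(x)}\le1-\frac{2}{\gamma s}.
\]
\end{lemma}
\begin{proof}
Let $z=y-x$ and $Z=2C|\dotpr{v}{z}|/\dist{z}_2$. By \eqref{norms}, $|f(z)|\ge Z$.

Fix $v$. If $|f(z)|>1$, then $f(y)$ lies outside $[f(x)-1,f(x)+1]$, at distance $|f(z)|-1$ from the nearer endpoint. Whenever $b$ separates $f(y)$ from that endpoint, $h(y)\notin H(x)$. So \eqref{cut} gives
\[
s\,\prob{h(y)\notin H(x)\mid v}\ \ge\ \min\{s,|f(z)|-1\}\ \ge\ Z-\frac{Z^2}{4s}-1 .
\]
The first inequality is trivial if $|f(z)|\le1$, and the second uses $Z-Z^2/(4s)\le s$. Averaging over $v$ with Observation~\ref{khin}, and using $2/\sqrt e>1.21$, we get
\[
s\,\prob{h(y)\notin H(x)}\ \ge\ \frac{2C}{\sqrt e}-\frac{C}{100}-1\ \ge\ \frac65\,C-1\ =\ \frac2\gamma .
\]
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{main}]
For a parameter $T\in(1,n]$, let $k=\lceil\frac12\gamma s\ln T\rceil$. Since $\gamma s\le1000$, we have $k=\Oc(1+\log T)$. Take $k$ independent copies $(h_j,H_j)$ of the pair $(h,H)$ and put
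\[
g(x)=(h_1(x),\dots,h_k(x)),\qquad G(x)=H_1(x)\times\dots\times H_k(x).
\]
Computing $g(x)$ and the factors of $G(x)$ takes time $\Oc(dk)$. By independence and Lemma~\ref{far},
\begin{align*}
\E|G(x)|&=(1+2/s)^k\le e^{2k/s}\le 2T^{\gamma},\\
\prob{g(y)\in G(x)}&\le e^{-2k/(\gamma s)}\le1/T\qquad\text{if }\dist{x-y}_p>c .
\end{align*}
Each data structure is one hash table, which maps keys to lists of references to input points.
\begin{itemize}
\item `Fast query': store each input point $x$ under all keys in $G(x)$. A query $y$ reads the list of the key $g(y)$.
\item `Fast preprocessing': store each input point $x$ under the key $g(x)$. A query $y$ reads the lists of all keys in $G(y)$.
\end{itemize}
The query returns the first point it reads within distance $c$ of $y$, and `none' if there is no such point. By Observation~\ref{close}, the lists contain every input point within distance $1$ of $y$, so the answer is always correct. No point is read twice, so the expected number of points read and rejected is at most $n/T$. Up to constants, the expected times are therefore
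\[
\begin{array}{l@{\qquad}l@{\qquad}l}
 & \text{preprocessing} & \text{query}\\[2pt]
\text{`fast query'} & nk(d+T^\gamma) & dk+dn/T\\
\text{`fast preprocessing'} & nkd & dk+kT^\gamma+dn/T .
\end{array}
\]
Take $T=n$ in the first row and $T=n^{1/(1+\gamma)}$ in the second. \qed
\end{proof}

\begin{remark}[Worst-case preprocessing]
The `fast preprocessing' structure always makes $n$ insertions. The `fast query' structure makes $N=\sum_x|G(x)|$ of them, and $N$ can be computed beforehand in time $\Oc(dn\log n)$. By Markov's inequality, $N\le4n^{1+\gamma}$ with probability at least $1/2$. Draw the hash functions up to $\lceil\log_2n\rceil$ times and keep the first draw satisfying this bound. If all draws fail, which has probability at most $1/n$, answer queries by a full scan. The conditioning at most doubles the expected query time, and the scan adds $\Oc(d)$ to it. The draws cost $\Oc(dn\log^2n)$, so the preprocessing bounds of Theorem~\ref{prev} hold for every choice of the hash functions.
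\end{remark}

\begin{remark}[The factors depending on $d$]
Written in full, the `fast query' bounds of \cite{wygocki} are $\Oc(n(d\log n+(n/d)^{\gamma_0}))$ for preprocessing and $\Oc(d\log n+d^2)$ for a query, for fixed $C$ and large $n$. Our expected times meet them with $T=n/d$. The full `fast preprocessing' bounds are $\Oc(dn\log n)$ and $\Oc(dn^{\gamma_0/(1+\gamma_0)})$, and they follow directly from Theorem~\ref{main}. Finally, a query may read its lists to the end and output the set $P$ of all points found within distance $c$. Then $P$ contains every input point within distance $1$, and the extra time is $\Oc(d|P|)$, as in \cite{pacuk,wygocki}.
\end{remark}

\section{Conclusion and Future Work}

Random signs with wide, shifted buckets give all the complexity bounds of Theorem~\ref{prev}, with exponents that decay like $\tau_p/c$ rather than $1/\ln(c/\tau_p)$. The anti-concentration bounds of \cite{wygocki} are bypassed, not reproved, and they remain of independent interest. We chose $s=100C$ to keep the calculation short. This makes the constant in $k$ large, and an implementation would call for a tuned width.

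\begin{thebibliography}{99}

\bibitem{ahle}
Ahle, T.D.: Optimal Las Vegas locality sensitive data structures. In: FOCS (2017). arXiv:1704.02054

\bibitem{bobkov}
Bobkov, S.G., Chistyakov, G.P.: On concentration functions of random variables. J. Theoret. Probab. 28 (2015)

\bibitem{dasgupta}
Dasgupta, S., Sinha, K.: Randomized partition trees for exact nearest neighbor search. In: COLT (2013). arXiv:1302.1948

\bibitem{datar}
Datar, M., Immorlica, N., Indyk, P., Mirrokni, V.S.: Locality-sensitive hashing scheme based on $p$-stable distributions. In: SoCG, pp. 253--262 (2004)

\bibitem{indyk}
Indyk, P.: On approximate nearest neighbors in non-Euclidean spaces. In: FOCS, pp. 148--155 (1998)

\bibitem{liu}
Liu, T., Moore, A.W., Gray, A., Yang, K.: An investigation of practical approximate nearest neighbor algorithms. In: NIPS (2004)

\bibitem{pacuk}
Pacuk, A., Sankowski, P., Wegrzycki, K., Wygocki, P.: Locality-sensitive hashing without false negatives for $l_p$. In: COCOON, pp. 105--118 (2016). arXiv:1611.09317

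\bibitem{pagh}
Pagh, R.: Locality-sensitive hashing without false negatives. In: SODA, pp. 1--9 (2016)

\bibitem{salem}
Salem, R., Zygmund, A.: On lacunary trigonometric series. Proc. Natl. Acad. Sci. USA 33 (1947)

\bibitem{sankowski}
Sankowski, P., Wygocki, P.: Approximate nearest neighbors search without false negatives for $l_2$ for $c>\sqrt{\log\log n}$. In: ISAAC (2017). arXiv:1708.06395

\bibitem{szarek}
Szarek, S.J.: On the best constants in the Khinchin inequality. Studia Math. 58, 197--208 (1976)

\bibitem{tang}
Tang, C., Tkocz, T.: Szarek and Ball made simple. arXiv:2610.28384 (2026)

\bibitem{wei}
Wei, A.: Optimal Las Vegas approximate near neighbors in $\ell_p$. In: SODA (2019). arXiv:1807.07527

\bibitem{wygocki}
Wygocki, P.: On fast bounded locality sensitive hashing. arXiv:1704.05902 (2017)

\bibitem{wygocki2}
Wygocki, P.: Improved approximate near neighbor search without false negatives for $l_2$. arXiv:1709.10338 (2017)

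\end{thebibliography}

\end{document}
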